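\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof That Exact Decoding on Latent Conditional Random Fields is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A latent conditional random field scores a labeling by summing over hidden paths. Sun showed, by a reduction from maximum clique, that finding the best labeling is NP-hard on a linear chain. We give a proof in which the construction is one formula and the analysis is one identity. Two independent hidden bits add up the two sides of a partition of given integers, so the score of a labeling is a product that is largest when the sides balance. The proof uses two labels and eight latent variables, whatever the size of the input. A small variation shows that decoding is NP-hard for a single fixed model.
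\end{abstract}

\begin{IEEEkeywords}
Latent Conditional Random Fields, Exact Decoding, NP-Hardness, Partition.
\end{IEEEkeywords}

\section{Introduction}

The labels of a sequence are often coarser than the process that produces them. A gesture, for example, passes through several phases that all carry the same label. Latent conditional random fields (LCRFs) \cite{Morency07} model this by giving each label its own set of latent variables. The best path of latent variables can still be found by dynamic programming. The best \emph{labeling} is harder to find, because its probability is a sum over many paths.

Sun \cite[Theorem~1]{Sun14} proved that this problem is NP-hard, adapting a clique reduction of Lyngs{\o} and Pedersen \cite{Lyngso02}. The proofs known to us for this and closely related problems follow two main patterns. In the first, a hidden variable selects one vertex of a graph or one clause of a formula, and a gadget built for that vertex or clause tests the labeling \cite{Sun14,Lyngso02,Park04,Campos11,Conaty17}. In the second, a chain with few states encodes the partition problem through exponentials or rotations. These must be rounded to rational numbers, and the errors must then be controlled \cite{Campos11,Jantsch21}.

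In this paper, we give a proof that needs neither gadgets nor rounding. It rests on two elementary facts: a chain with one hidden bit can \emph{add} numbers exactly, and running two chains side by side \emph{multiplies} their totals. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:fixed}, which the proof does not use, strengthens the result and compares the argument with earlier ones.

\section{Latent Conditional Random Fields}

We use the setting of \cite{Sun14}. Each label $y$ in a finite set $\mathcal{Y}$ has a finite set $\mathcal{H}(y)$ of latent variables. These sets are disjoint, and $\mathcal{H}$ is their union. An observation sequence $\pmb{x}=x_1,\dots,x_m$ and the model parameters determine a \emph{lattice}. It has a node score $\Phi_n(i,h)$ for using $h\in\mathcal{H}$ at position $i$, and an edge score $\Phi_e(i,h,h')$ for moving from $h$ at position $i$ to $h'$ at position $i+1$. The total score of a labeling $\pmb{y}=y_1,\dots,y_m$ is
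\begin{equation}\label{eq:W}
W(\pmb{y})=\sum_{\pmb{h}}\ \prod_{i=1}^{m}\Phi_n(i,h_i)\prod_{i=1}^{m-1}\Phi_e(i,h_i,h_{i+1}),
\end{equation}
where $\pmb{h}$ ranges over the paths in $\mathcal{H}(y_1)\times\dots\times\mathcal{H}(y_m)$. The probability of the labeling is
\[
P(\pmb{y}|\pmb{x})=W(\pmb{y})/Z,\qquad Z=\sum_{\pmb{y}'}W(\pmb{y}').
\]
Since $Z$ does not depend on $\pmb{y}$, maximizing $P$ is the same as maximizing $W$.

As in the reduction of \cite{Sun14}, a score may be zero. Section~\ref{sec:positive} shows that zeros can also be avoided.

\section{Complexity of Exact Inference}

The only outside result we use is that the following problem is NP-complete \cite{Karp72,Garey79}.

\begin{definition}
\textbf{Partition problem}\\
\textbf{Instance}: Positive integers $a_1,\dots,a_n$, written in binary, with sum $S$.\\
\textbf{Question}: Are there $y_1,\dots,y_n\in\{0,1\}$ with $\sum_i a_iy_i=S/2$?
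\end{definition}

\begin{definition}
\textbf{Inference in LCRFs}\\
\textbf{Instance}: The sets $\mathcal{Y}$ and $\mathcal{H}(y)$, and tables $\Phi_n,\Phi_e$ of nonnegative rational scores for a lattice of length $m$ with $Z>0$.\\
\textbf{Question}: Which labeling maximizes $P(\pmb{y}|\pmb{x})$? Ties may be broken arbitrarily.
\end{definition}

\begin{theorem}\label{thm:main}
Exact inference in LCRFs is NP-hard. This holds even with two labels, four latent variables per label, and all node scores equal to $1$.
\end{theorem}

The first sentence is the theorem of \cite{Sun14}, whose proof also uses two labels but lets the number of latent variables grow with the input. The idea of expressing the partition problem as the maximization of a concave quadratic along a hidden chain appears in de~Campos \cite[Theorem~6]{Campos11}. Our contribution is a lattice that computes such a quadratic exactly.

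\subsection{Proof}\label{sec:proof}

Index the rows and columns of $2\times2$ matrices by $0$ and $1$, and let
\[
U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},
\quad\text{so that}\quad U(t)U(t')=U(t+t').
\]

Given $a_1,\dots,a_n$, take $m=n+1$ and $\mathcal{Y}=\{0,1\}$. A latent variable is a triple of bits $(y,p,q)$, and its label is $y$. All node scores are $1$. At position $i$, the edge from $(y,p,q)$ to $(y',p',q')$ has the score
\begin{equation}\label{eq:edge}
U(a_iy)_{p,p'}\cdot U\big(a_i(1-y)\big)_{q,q'}.
\end{equation}
This lattice can be written down in polynomial time.

Fix a labeling $\pmb{y}$ and put $s=\sum_{i=1}^n a_iy_i$. The sum \eqref{eq:W} runs over all pairs of bit sequences $\pmb{p},\pmb{q}\in\{0,1\}^m$. By \eqref{eq:edge}, it is a sum over $\pmb{p}$ times a sum over $\pmb{q}$. By the definition of matrix multiplication, the first factor is
\[
\sum_{\pmb{p}}\prod_{i=1}^{n}U(a_iy_i)_{p_i,p_{i+1}}
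=\sum_{p_1,p_m}U(s)_{p_1,p_m}=2+s.
\]
In the same way, the second factor is $2+S-s$. Hence
\begin{equation}\label{eq:key}
\begin{split}
W(\pmb{y})&=(2+s)(2+S-s)\\
&=(2+S/2)^2-(s-S/2)^2.
\end{split}
\end{equation}
A most probable labeling therefore minimizes $|s-S/2|$, and checking whether it has $s=S/2$ answers the partition problem. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{Example and Remark}

For $(a_1,a_2,a_3)=(1,2,3)$, labelings with $s=0,1,\dots,6$ have the total scores $16,21,24,25,24,21,16$. The best labelings begin with $1,1,0$ or with $0,0,1$, and both describe the split $1+2=3$.

Computing only the optimal \emph{probability} is NP-hard as well. By \eqref{eq:key}, it equals $(2+S/2)^2/Z$ exactly when a balanced partition exists, and the forward algorithm computes $Z$ in polynomial time.

\section{A Fixed Hard Model Based on Binary Expansion}\label{sec:fixed}

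In applications, a model is trained once and only the observations change. In \eqref{eq:edge}, however, the integers $a_i$ are themselves scores. We now move them into the observation sequence. This also shows that the hardness does not depend on large scores.

\subsection{Reading the Instance from the Observations}

\begin{theorem}\label{thm:fixed}
There is a fixed model, with two labels and four latent variables per label, for which finding a most probable labeling of a given $\pmb{x}\in\{0,1,\#\}^*$ is NP-hard. Its node scores are $1$. Its edge scores depend only on $(x_i,h_i,h_{i+1})$ and lie in $\{0,\frac14,\frac12,1,2,4\}$. In particular, exact inference in LCRFs is strongly NP-hard.
\end{theorem}

\begin{proof}
Keep the labels and latent variables of Section~\ref{sec:proof}. For a label $y$ and a digit $d\in\{0,1\}$, let
\[
A_{\#}(y)=\begin{pmatrix}1&0\\0&1/2\end{pmatrix},\qquad
A_d(y)=\begin{pmatrix}1&dy\\0&2\end{pmatrix}.
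\]
At position $i$, the edge from $(y,p,q)$ to $(y',p',q')$ has score $0$ if $x_i$ is a digit and $y'\neq y$. Otherwise it has the score
\[
A_{x_i}(y)_{p,p'}\cdot A_{x_i}(1-y)_{q,q'}.
\]

Given $a_1,\dots,a_n$, pad their binary expansions with leading zeros to a common length $k$. Let $\pmb{x}=B_1\cdots B_n\#$, where the block $B_j$ consists of $k$ symbols $\#$ followed by the $k$ digits of $a_j$, most significant first. A labeling has total score $0$ unless, for each $j$, the digits of $B_j$ and the next position share one label $z_j$. Consider the labelings that have this property. Every $\pmb{z}\in\{0,1\}^n$ arises from one of them.

The symbols $\#$ of a block contribute the matrix $\mathrm{diag}(1,2^{-k})$, and each digit acts by
\[
\begin{pmatrix}1&t\\0&r\end{pmatrix}A_d(y)
=\begin{pmatrix}1&2t+dy\\0&2r\end{pmatrix}.
\]
So the matrices along $B_j$ multiply to $U(a_jz_j)$ for the bit $p$, and to $U(a_j(1-z_j))$ for the bit $q$. The sum \eqref{eq:W} factors as before, which gives \eqref{eq:key} with $s=\sum_j a_jz_j$. This value is positive. Hence a most probable labeling has the stated property and minimizes $|s-S/2|$ over all $\pmb{z}$, which answers the partition problem.
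\end{proof}

\subsection{Strictly Positive Scores}\label{sec:positive}

When scores are exponentials of finite weighted feature sums, they cannot vanish. The next lemma covers this stricter reading of the model.

\begin{lemma}\label{lem:positive}
Suppose a lattice has four latent variables per label, node scores $1$, and integer edge scores in $[0,K]$, where $K\geq1$. Replace every zero edge score by $(8K)^{-m}$. Then every optimal labeling of the new lattice is optimal in the old one.
\end{lemma}

\begin{proof}
A path whose score changes had score $0$, and now has score at most $(8K)^{-m}K^m=8^{-m}$. A labeling has $4^m$ paths, so its total score rises by at most $2^{-m}<1$. The old totals are integers, so a labeling that was not optimal stays strictly below one that was.
\end{proof}

The new scores have polynomially many bits. The lemma applies to the lattice of Theorem~\ref{thm:main} with $K=S$, so that theorem holds with strictly positive scores.

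It also applies to the lattice of Theorem~\ref{thm:fixed} with $K=16$, after all edge scores are multiplied by $4$. The result is an ordinary log-linear LCRF with one indicator feature for each value of $(x_i,h_i,h_{i+1})$. Its weights are integer multiples of $\ln2$. Only the weight $-7m\ln 2$, which replaces the zero scores, depends on the input.

\subsection{Comparison with Existing Reductions}

In \cite{Sun14}, following \cite{Lyngso02}, the lattice has one layer for each vertex of a graph. Scores are assigned by cases, according to adjacency, and are balanced by degree so that all valid paths weigh the same. Two lemmas then translate between cliques and labelings. Park and Darwiche \cite{Park04} and de~Campos \cite[Theorem~8]{Campos11} use a similar selector over the clauses of a formula.

The shortest earlier argument that we know is that of Conaty, Mau\'a and de~Campos \cite[Theorem~1]{Conaty17}. It reduces independent set to finding the mode of a mixture of product distributions, and it transfers to LCRFs by storing the mixture component in the latent variable. Its degree-dependent weights can be dropped in an unnormalized lattice. Even then, it needs a component for each vertex, a three-case rule for the scores, and separate arguments for the two bounds on the optimum. In Section~\ref{sec:proof}, the formula \eqref{eq:edge} gives every edge score, and the identity \eqref{eq:key} evaluates every labeling. No cases or translation lemmas remain, and the latent set does not grow.

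For a bounded number of hidden states, de~Campos \cite[Theorem~6]{Campos11} obtains a score proportional to $t(1-t)$ with $t\approx2^{-2s/S}$. Most of that proof rounds the exponentials and shows that a gap survives. Jantsch, Piribauer and Baier \cite[Section~4.1]{Jantsch21} treat a related problem on chains of matrices. They encode the integers as rotation angles, approximate the rotations by rational matrices, and add a dimension to remove negative entries. Both constructions use fewer hidden states than ours. By spending two hidden bits, we obtain integer scores and need no error analysis. Hardness for a fixed hidden Markov model, the counterpart of Theorem~\ref{thm:fixed}, is due to Brejov\'a, Brown and Vina\v{r} \cite{Brejova07}.

The matrix tools we use are classical in the theory of weighted automata. The product of two automata goes back to Sch\"utzenberger \cite{Schutz62}, and reading binary expansions with $2\times2$ matrices appears in Rabin \cite{Rabin63}. Bell and Semukhin \cite{Bell21} use Kronecker products of triangular matrices to encode quadratic equations in NP-hardness proofs for probabilistic automata.

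Reductions with many hidden states can be pushed further, to hardness of approximation \cite{Lyngso02,Conaty17}. That is not part of the theorem of \cite{Sun14}, and our reduction does not give it.

\section{Conclusions}

Exact decoding in linear-chain LCRFs with disjoint latent sets is NP-hard because two hidden bits suffice to give a labeling the score $(2+s)(2+S-s)$, where $s$ is the subset sum that the labeling selects. This identity proves the theorem of \cite{Sun14} with eight latent variables. It also gives hardness for one fixed model, and, after a small perturbation, for lattices with strictly positive scores.

\begin{thebibliography}{13}

\bibitem{Morency07}
L.-P. Morency, A.~Quattoni, and T.~Darrell, ``Latent-dynamic discriminative models for continuous gesture recognition,'' in \emph{Proc. CVPR}, 2007.

\bibitem{Sun14}
X.~Sun, ``Exact decoding on latent variable conditional models is NP-hard,'' arXiv:1406.4682, 2014.

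\bibitem{Lyngso02}
R.~B. Lyngs{\o} and C.~N.~S. Pedersen, ``The consensus string problem and the complexity of comparing hidden Markov models,'' \emph{J. Comput. Syst. Sci.}, vol.~65, no.~3, pp. 545--569, 2002.

\bibitem{Park04}
J.~D. Park and A.~Darwiche, ``Complexity results and approximation strategies for MAP explanations,'' \emph{J. Artif. Intell. Res.}, vol.~21, pp. 101--133, 2004.

\bibitem{Campos11}
C.~P. de~Campos, ``New complexity results for MAP in Bayesian networks,'' in \emph{Proc. IJCAI}, 2011. Theorem numbers refer to the version arXiv:1007.3884.

\bibitem{Conaty17}
D.~Conaty, D.~D. Mau\'a, and C.~P. de~Campos, ``Approximation complexity of maximum a posteriori inference in sum-product networks,'' in \emph{Proc. UAI}, 2017. arXiv:1703.06045.

\bibitem{Jantsch21}
S.~Jantsch, J.~Piribauer, and C.~Baier, ``Witnessing subsystems for probabilistic systems with low tree width,'' arXiv:2109.08326, 2021.

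\bibitem{Karp72}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp. 85--103.

\bibitem{Garey79}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{Brejova07}
B.~Brejov\'a, D.~G. Brown, and T.~Vina\v{r}, ``The most probable annotation problem in HMMs and its application to bioinformatics,'' \emph{J. Comput. Syst. Sci.}, vol.~73, no.~7, pp. 1060--1077, 2007.

\bibitem{Schutz62}
M.~P. Sch\"utzenberger, ``On a theorem of R.~Jungen,'' \emph{Proc. Amer. Math. Soc.}, vol.~13, pp. 885--890, 1962.

\bibitem{Rabin63}
M.~O. Rabin, ``Probabilistic automata,'' \emph{Information and Control}, vol.~6, no.~3, pp. 230--245, 1963.

\bibitem{Bell21}
P.~C. Bell and P.~Semukhin, ``Decision questions for probabilistic automata on small alphabets,'' arXiv:2105.10293, 2021.

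\end{thebibliography}

\end{document}
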